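# PLANNING A FIXED NUMBER OF POLICY CORRECTIONS WITH POLYLOGARITHMICALLY MANY ROLLOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pre-trained policy is often right at almost every step and wrong at a few, and search is the standard way to repair it. In a stochastic or adversarial environment, the worth of one correction depends on the corrections that can follow it. Nesting one scan of the trajectory per correction costs about $H^K$ rollouts for $K$ corrections over a horizon $H$. We prove that the horizon can be replaced by a power of its logarithm.

Consider a Markov decision process or turn-based zero-sum stochastic game with total payoff in $[0,1]$ and a simulator that can restart from visited states. Each player may override the base policy $K$ times, choosing among $B$ alternatives sampled from that policy. For fixed $K$, $B$ and $\epsilon$, we estimate the resulting value to accuracy $\epsilon$ with $(\log H)^{O(K)}$ rollouts. We need no value network, action gap or bound on the number of states. We also prove that, in the worst case over $B$ and $\epsilon$, the exponent must be linear in $K$.

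As a consequence, suppose that from every state, against every opponent, the base policy avoids all mistakes with some fixed positive probability. Then polylogarithmically many rollouts per move give near-optimal play. Our constant factors are very large, so the results concern the dependence on the horizon.

## 1 INTRODUCTION

Many successful agents improve a learned policy by search (Silver et al., 2017; Anthony et al., 2017). POLISH (*Policy Optimization by Local Improvement through Search*) makes the search local. It rolls out a pre-trained policy and searches from evenly spaced states along the rollout. Its analysis shows a one-step improvement in the limit of infinitely many simulations, given an accurate value network, and it leaves adaptive segments to future work.

Behind this method lies a quantitative question. If a policy needs only a few corrections, how much search does it take to find them?

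With one player and deterministic dynamics, one can keep the best of several rollouts. Otherwise the best rollout may simply have been lucky. A planner has to determine who caused each change in value, and it has to judge each correction on the assumption that later mistakes will also be corrected. Direct approaches examine every step of a rollout and then recurse.

In this paper, we find the important steps by bisection. Plain bisection is insufficient, because a mistake that is soon cancelled by luck leaves no trace at a coarser time scale. We therefore do not try to find all the important steps of a given rollout. We generate a random collection of steps that contains each important step with exactly the right expected frequency, and we show that this is enough for planning.

Our results, for payoffs in $[0,1]$ and a simulator with restarts, are:

- An algorithm that evaluates $K$ optimally placed overrides, among $B$ sampled alternatives per step, with $(\log H)^{O(K)}$ rollouts for fixed $K$, $B$ and accuracy (Theorem 1).
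- In MDPs, a policy that uses polylogarithmically many rollouts per move and competes with every policy whose cumulative total variation from the base policy, and per-step probability ratio to it, are bounded by fixed constants (Theorem 2).
- Near-optimal play against arbitrary opponents at polylogarithmic cost, if the base policy is mistake-free with fixed positive probability from every state against every opponent (Theorem 3).
- A lower bound of order $(\log H)^K$, with $B=2K+2$, for games at accuracy $1/4$ and for MDPs at accuracy $2^{-K-2}$ (Theorem 4).

## 2 RELATED WORK

**Search Around a Base Policy.** Rollout algorithms (Tesauro & Galperin, 1996) perform one step of policy improvement. Nested rollouts (Cazenave, 2009) and limited discrepancy search (Harvey & Ginsberg, 1995) pay a factor of order $H$ per level or discrepancy. Our override game is a stochastic, two-player form of limited discrepancy search. Sparse sampling (Kearns et al., 2002) is independent of the number of states but exponential in the horizon. Foster et al. (2025) exploit a base policy efficiently under a linearity assumption on the regularized value function. We know of no earlier method that solves our problem with $H^{o(1)}$ rollouts, even for $K=1$.

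**Optimal Stopping by Simulation.** Deciding when to spend an override is a stopping problem, or a stopping game (Dynkin, 1969). Chen & Goldberg (2018) solve general bounded stopping problems with $\exp(O(\epsilon^{-2}))H^{O(1/\epsilon)}$ simulated paths. Chen (2021) extends this approach to a constant number of stops. Cetin et al. (2025) use a horizon-independent number of paths per decision for packing problems, with additive error $\epsilon H$. Our stopping problems are more special than Chen and Goldberg's, because stopping is useful only where a previously computed value jumps.

**Bisection and Other Tools.** Luo et al. (2024) bisect rollouts to locate errors in reasoning traces. Bisection also underlies refereed games and debate (Feige & Kilian, 1997; Irving et al., 2018). We combine it with inverse-probability weighting (Horvitz & Thompson, 1952), particle splitting (Kahn & Harris, 1951) and the classical Richardson iteration. The lower bound uses a deferred-query simulation in the style of randomized composition theorems (Gavinsky et al., 2019).

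## 3 BACKGROUND & PRELIMINARIES

**Games and MDPs.** The state space is countable and has layers $0,\dots,H$, with $H\ge2$. Write $L=\lceil\log_2H\rceil$. A state in the last layer has a payoff $R\in[0,1]$. Every other state belongs to Max, Min or chance, and has a set of legal successors in the next layer. The minimax value is $V^*$.

An MDP is a game without Min states, and $J(\pi)$ is the expected payoff of a policy $\pi$ from the initial state. We identify an action with the post-decision state it produces. Additive rewards with total in $[0,1]$ are covered by storing the history in the state.

**Rollouts.** A kernel $\pi_0(\cdot\mid s)$ on legal successors describes the base policy at the players' states and the dynamics at chance states. A *rollout* runs $\pi_0$ from a previously seen state to the end, and reveals the states and the payoff. Drawing one successor is charged as a rollout. Let $m(s)$ be the expected payoff of a rollout from $s$.

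**The Override Game.** Fix an integer $B\ge1$. At a state $s$, successors $s^0,\dots,s^B$ are drawn independently from $\pi_0(\cdot\mid s)$. Play moves to $s^0$ unless the player who owns $s$ spends an override and selects another $s^i$.

Suppose Max has $k$ overrides, Min has $l$, and each override costs its user a fee $\phi\ge0$. The value equals $R$ at terminal states, and elsewhere

$$V^\phi_{k,l}(s)=\begin{cases}\mathbb E\max\{V^\phi_{k,l}(s^0),\ \max_{i\ge1}V^\phi_{k-1,l}(s^i)-\phi\}&\text{Max state, }k\ge1,\\ \mathbb E\min\{V^\phi_{k,l}(s^0),\ \min_{i\ge1}V^\phi_{k,l-1}(s^i)+\phi\}&\text{Min state, }l\ge1,\\ \mathbb E\,V^\phi_{k,l}(s^0)&\text{otherwise.}\end{cases}\tag{1}$$

Write $V_{k,l}=V^0_{k,l}$. Our target is $V_{K,K}$. By backward induction, $V^\phi_{k,l}$ lies in $[0,1]$, is nondecreasing in $k$ and nonincreasing in $l$, and satisfies $-k\phi\le V^\phi_{k,l}-V_{k,l}\le l\phi$.

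## 4 THE ROLLOUT BISECTION ALGORITHM

Section 4.1 reduces planning to sampling the steps at which known value functions jump. Section 4.2 gives the sampler.

### 4.1 MAIN ALGORITHM

Set $\phi=\epsilon/(2K)$ and $D=(K+1)^2$, and define

$$\rho_0=\frac1{3D},\qquad \eta_j=\frac{\phi\rho_j}{12},\qquad \rho_{j+1}=\frac{\eta_j^2}{4D(B+1)}.$$

We construct approximations $U_{k,l}$ of $V^\phi_{k,l}$ for $0\le k,l\le K$, in order of increasing $k+l$, starting from $U_{0,0}=m$. Each function is represented by a sampling procedure and is never tabulated.

Suppose the functions with $k+l\le j$ are available. Collect them in a feature vector

$$X(s)=\big(\rho_{k+l}U_{k,l}(s)\big)_{k+l\le j}.$$

It will lie in the box $\mathcal X=\prod\rho_{k+l}[-1,2]$, whose Euclidean diameter is at most 1. Put $\eta=\eta_j$ and $\zeta=\eta/(6L+5)$. A *label* of $s$ is a freshly computed point of $\mathcal X$ within distance $\zeta$ of $X(s)$. The appendix accounts for the small probability of an inaccurate label.

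**Marks.** Given a tuple $\omega=(s;s^0,\dots,s^B)$, test each pair $(s,s^i)$ using two fresh labels. The test *fires* if the labels are at least $2\eta$ apart, and the tuple is *marked* if some test fires. A test always fires when $\|X(s^i)-X(s)\|\ge3\eta$, and never when this distance is below $\eta$.

Now run the game without overrides, producing tuples $\omega_0,\omega_1,\dots$. Let $\tau$ be the first marked time. For a function $F$ of tuples, define

$$(\mathsf SF)(s)=\mathbb E_s\sum_{h\text{ marked}}F(\omega_h),\qquad(\mathsf PF)(s)=\mathbb E_s\big[F(\omega_\tau)\mathbf 1\{\tau<\infty\}\big].$$

A function $u$ of states is read as the function $\omega\mapsto u(s^0)$.

**Adding an Override.** Let $k+l=j+1$. Define $\Gamma(\omega,w)$ to be:

- $\max\{w,\ \max_{i\ge1}U_{k-1,l}(s^i)-\phi\}$ at Max states with $k\ge1$;
- $\min\{w,\ \min_{i\ge1}U_{k,l-1}(s^i)+\phi\}$ at Min states with $l\ge1$;
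- $w$ otherwise.

Allowing the next override only at marked tuples gives a value $W$. It equals $R$ at terminal states, and elsewhere

$$W(s)=\mathbb E\big[W(s^0)+\mathbf 1\{\text{marked}\}\,g(\omega)\big],\qquad g(\omega)=\Gamma(\omega,W(s^0))-W(s^0).\tag2$$

We approximate $W$ by value iteration from mark to mark:

$$W_0=m,\qquad W_{n+1}=m+\mathsf P\big[\Gamma(\cdot,W_n)-m\big].\tag3$$

Our sampler does not locate the first mark, so it does not give $\mathsf P$ directly. We obtain $\mathsf PF$ from $\mathsf S$ as the limit of

$$u_0=0,\qquad u_{i+1}=(1-\alpha)u_i+\alpha\,\mathsf S[F-u_i],\tag4$$

with $\alpha$ as in Proposition 2. Both iterations are run for a number of steps independent of $H$.

This yields a randomized estimate $\hat g$ of $g$. With $\bar g=\mathbb E\hat g$, we define

$$U_{k,l}=m+\mathsf S\bar g.\tag5$$

Whatever the error in $\hat g$, the drift of $U_{k,l}$ under $\pi_0$ comes only from marks. This lets us bisect on it at the next stage.

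### 4.2 BISECTION AS THE SEARCH PROCEDURE

Make terminal states absorbing. For $t\ge1$, let $2^{v(t)}$ be the largest power of two dividing $t$. We use thresholds $\theta_v=3\zeta(L-v)$, which are lower at coarser time scales.

---
**Algorithm 1** BISECT$(s,n)$

1. Draw a label $x$ of $s$ and a rollout $s_0=s,\dots,s_{2^n}$. Give each $s_t$, $t\ge1$, one label $x_t$ when it is first needed. Call a time $0<t<2^n$ *far* if $\|x_t-x\|\ge\theta_{v(t)}$.
2. Set $[a,b]\leftarrow[0,2^n]$ and $\mathcal T\leftarrow\emptyset$.
3. While $b-a>1$, let $t=(a+b)/2$.
   - If $t$ is far, make COPIES$(t,\mathcal T)$ independent calls to BISECT$(s_t,v(t))$ and pass on their outputs. Then add $t$ to $\mathcal T$ and set $b\leftarrow t$.
   - Otherwise set $a\leftarrow t$.
4. If $\|x_b-x\|\ge\theta_{-1}$, output the step $(s_a,s_b)$ with multiplicity COPIES$(b,\mathcal T\setminus\{b\})$.

COPIES$(t,\mathcal T)$ draws fresh continuations from $s_t$, with fresh labels, until one of them makes every time in $\mathcal T$ far from the same $x$. It returns the number of trials.

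---

If bisection finds a time with probability $p$, then COPIES has mean $1/p$. The replicas stand in for the rollouts on which the same event was later hidden.

## 5 THEORETICAL ANALYSIS

We first analyze the sampler and the main algorithm, then turn to policy improvement and the lower bound. All proofs are in the appendix. Constants in exponents are absolute. The letter $f$ denotes a function of the displayed arguments only, which may differ between statements. Throughout, $\epsilon,\delta\in(0,1/2)$.

### 5.1 SAMPLING THE STEPS THAT MATTER

Write $\Delta X=X(s')-X(s)$ for $s'\sim\pi_0(\cdot\mid s)$. We call $X$ a *near-martingale* if $\|\mathbb E\Delta X\|\le\frac14\mathbb E\|\Delta X\|^2$ at every state. A step is a *jump* if $\|\Delta X\|\ge\eta$.

**Proposition 1.** *Let $X$ be a near-martingale with values in $\mathcal X$, and assume all labels are accurate. From any state, the expected number of jumps is at most $2/\eta^2$. For every bounded function $G$ of steps that vanishes off jumps, the output of BISECT$(s,L)$ satisfies*

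$$\mathbb E\sum_{(y,y')\in\text{output}}G(y,y')=\mathbb E_s\sum_hG(s_h,s_{h+1}).$$

*Its total number of rollouts, labels and outputs has second moment at most $(2L/\eta)^{O(1)}$.*

**Proposition 2.** *Suppose the expected number of marks from every state is at most an integer $N\ge1$. With $\alpha=1/(8N)$, iteration (4) satisfies*

$$\|u_i-\mathsf PF\|_\infty\le\frac2\alpha\Big(1-\frac\alpha2\Big)^i\|F\|_\infty.$$

These two facts make each stage only a polylogarithmic factor more expensive than the one before.

**Theorem 1.** *Let $K,B\ge1$. In every game of Section 3 and at any given state $s$, one can estimate $V_{K,K}(s)$ to within $\epsilon$, with probability at least $1-\delta$, using at most*

$$f(K,B,\epsilon)\,L^{O(K)}\log(1/\delta)$$

*rollouts.*

For fixed parameters, the total number of simulated transitions is therefore $H\cdot\mathrm{polylog}(H)$. A single rollout already takes $H$.

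### 5.2 ROLLOUT BISECTION AS A POLICY IMPROVEMENT OPERATOR

Overrides can imitate any policy that rarely disagrees with the base policy, provided its probability ratios are bounded. The budget $\kappa$ below plays the role of horizon times per-step error in imitation learning (Ross & Bagnell, 2010).

**Theorem 2.** *Fix $\kappa\ge1$ and an integer $B\ge1$. In every MDP of Section 3, one can execute a policy $\hat\pi$ using $f(\kappa,B,\epsilon)L^{O(\kappa+\log(1/\epsilon))}$ rollouts per move such that $J(\hat\pi)\ge J(\pi)-\epsilon$ for every policy $\pi$ satisfying*

$$\pi(\cdot\mid s)\le B\pi_0(\cdot\mid s)\ \text{ for all }s,\qquad \sum_h\mathrm{TV}\big(\pi(\cdot\mid s_h),\pi_0(\cdot\mid s_h)\big)\le\kappa\ \text{ almost surely under }\pi.$$

*If the second condition holds only in expectation, the same is true with exponent $O(\kappa/\epsilon)$.*

Some restriction like the ratio bound is necessary. Finding a rewarding move that $\pi_0$ never plays, placed at an unknown time, requires trying $\Omega(H)$ times.

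Call a player's move a *mistake* if it changes $V^*$.

**Assumption 1.** *For either player, from every state and against every opponent, following $\pi_0$ to the end makes no mistake with probability at least $1/C$.*

For $C=100$, such a policy may lose 99% of the games it starts from won positions.

**Theorem 3.** *Under Assumption 1, the following hold.*

*(a) $V^*(s)$ can be estimated to within $\epsilon$, with probability $1-\delta$, using $f(C,\epsilon)L^{O(C\log(1/\epsilon))}\log(1/\delta)$ rollouts.*

*(b) Either player can secure the minimax value up to $\epsilon$ against every opponent, using $f(C,\epsilon)L^{O(C\log(C/\epsilon))}$ rollouts per move.*

*(c) If there is no chance and payoffs are in $\{0,1\}$, a player can avoid all mistakes with probability $1-\epsilon$, using $f(C,\epsilon)L^{O(C)}$ rollouts per move.*

### 5.3 A LOGARITHMIC FACTOR PER CORRECTION IS NECESSARY

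**Theorem 4.** *Let $K\ge1$, $t\ge16$, $H=2tK$ and $B=2K+2$. Consider deterministic win/lose games with two moves per state and a uniform base policy that satisfies Assumption 1 with $C=2^K$. Estimating $V_{K,K}$ or $V^*$ at the root to within $1/4$, with probability $2/3$, requires in the worst case at least*

$$\frac13\left(\frac12\left\lfloor\frac{\log_2t}{4}\right\rfloor\right)^K$$

*rollouts. The same bound holds for MDPs at accuracy $2^{-K-2}$.*

## 6 CONCLUSION AND FUTURE WORK

For a fixed number $K$ of corrections, the number of rollouts needed is polylogarithmic in the horizon, and the worst-case exponent is $\Theta(K)$. This supports the premise of POLISH that a nearly correct policy can be repaired with little search. The saving comes from choosing restart states by changes in value.

We report no experiments. The factor $f$ produced by our proof is astronomically large, and reducing it is the main obstacle to a practical method. Under Assumption 1 at accuracy $1/4$, we have only placed the best exponent between $\Omega(\log C)$ and $O(C)$.

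## A PROOFS FROM SECTION 5

### Proof of Proposition 1

*Variation of $X$.* For $x\in\mathcal X$, the one-step drift of $\|X-x\|^2$ is
$$2\langle X-x,\mathbb E\Delta X\rangle+\mathbb E\|\Delta X\|^2.$$
Since $\|X-x\|\le1$, it lies between $\frac12\mathbb E\|\Delta X\|^2$ and $\frac32\mathbb E\|\Delta X\|^2$. So $\|X-x\|^2$ is a submartingale in $[0,1]$, and $\mathbb E\sum_h\|\Delta X_h\|^2\le2$. This bounds the expected number of jumps by $2/\eta^2$.

Apply the upper bound on the drift with $x=X(s_a)$. For any fixed family of intervals $[a,b]$ with disjoint interiors, we get

$$\mathbb E\sum_{[a,b]}\|X(s_b)-X(s_a)\|^2\le3.\tag6$$

*A partition of time.* Consider one call BISECT$(s,n)$ with $n\le L$. Imagine all labels drawn in advance, and put $x_0=x$. Let $t^-=t-2^{v(t)}$. The *prefixes* of $t$ are the positive terms of $t,t^-,(t^-)^-,\dots$, and 0 has none.

An *exit* is a far time with no other far prefix. Its *block* is $[t,t+2^{v(t)})$. A time $h\in[0,2^n)$ is *home* if it has no far prefix. Every other time lies in exactly one exit block, that of its earliest far prefix.

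Define two kinds of *target*:

- An exit $t$ has endpoint $t$, scale $v=v(t)$ and interval $[t-2^v,t+2^v]$.
- A home time $h$ with $\|x_{h+1}-x\|\ge\theta_{-1}$ has endpoint $h+1$, scale $v=-1$ and interval $[h,h+1]$.

Being a target depends only on the states and labels up to the endpoint. Every jump at a home time is a target, since then
$$\|x_{h+1}-x\|\ge\eta-2\zeta-\theta_0=3\zeta(L+1)=\theta_{-1}.$$

*Finding a target.* Bisection reaches a dyadic interval $[a,b]$ exactly when no prefix of $a$ is far and every time in a fixed set $\mathcal T_{a,b}$ is far. This set consists of those midpoints of strictly larger dyadic intervals containing $[a,b]$ that are at least $b$. It is the algorithm's $\mathcal T$ on arrival. Hence the algorithm invokes COPIES exactly for the targets whose intervals it reaches.

Condition on the states and labels up to a target's endpoint. The prefix condition already holds. For a target of the second kind, the endpoint is also far if it belongs to $\mathcal T_{a,b}$. So the target is found exactly when all later times in $\mathcal T_{a,b}$ are far. Call the conditional probability of this event $p$. It is also the success probability of each trial in COPIES. Therefore each target receives $p\cdot(1/p)=1$ copy in conditional expectation, provided $p>0$.

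We now bound $p$. At the endpoint, $\|X-x\|\ge\theta_v-\zeta$. If this distance stays at least $\theta_v-2\zeta$, every later label is at distance at least $\theta_{v+1}$ from $x$. That suffices, because each $t'\in\mathcal T_{a,b}$ has $v(t')>v$. Optional stopping for the submartingale $\|X-x\|^2\le1$ gives

$$p\ge(\theta_v-\zeta)^2-(\theta_v-2\zeta)^2\ge\zeta^2.\tag7$$

*Unbiasedness.* We show by induction on $n$ that the output has expected $G$-sum $\mathbb E_s\sum_{h<2^n}G(s_h,s_{h+1})$. Each jump at a home time is output once in expectation. Each exit launches one recursive call in expectation. By induction and the Markov property, that call contributes the conditional expected $G$-sum over the exit's block. The partition of time completes the step. For $n=0$ there are no exits, so the same argument gives the base case.

*Cost.* Call a dyadic interval *large* if $X$ differs by at least $\zeta$ between its ends. At an exit $t$, we have $\|x_{t^-}-x\|\le\theta_{v(t)}-3\zeta$. Thus $[t^-,t]$ is large. This interval is not contained in the closure of any exit block, since $t^-$ is home.

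Exit blocks are disjoint. By induction on $n$, the expected number of descendant calls is therefore at most the expected number of large dyadic intervals of length below $2^n$. By (6), the expected total number of calls is at most $M=1+3L/\zeta^2$, from any starting call.

Let $c$ count the rollouts, labels, outputs and immediate subcalls of a single call. The call invokes COPIES at most $L+1$ times, and each trial uses one rollout and at most $L$ labels. By (7), $\mathbb Ec^2\le A$ for some $A=(2L/\eta)^{O(1)}$.

Let $Y$ be the sum of $c$ over a call and all its descendants. Then $\mathbb EY\le M\sqrt A$. Given the call's own randomness, the totals $Y_i$ of its subcalls are independent, so
$$\mathbb EY^2\le A(1+M\sqrt A)^2+\mathbb E\sum_iY_i^2.$$
Unrolling gives $\mathbb EY^2\le MA(1+M\sqrt A)^2$. ∎

### Proof of Proposition 2

On functions of states, $\mathsf P$ is nilpotent and $I+\mathsf S=(I-\mathsf P)^{-1}$. Put $u=\mathsf PF$. The Markov property at the first mark gives $\mathsf SF=u+\mathsf P\mathsf SF$, so $\mathsf SF=(I+\mathsf S)u$. It follows that
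$$u-u_i=\psi(\mathsf P)^iu,\qquad\psi(z)=1-\frac{\alpha}{1-z}.$$

From any state, the probability of at least $2N$ marks is at most $1/2$. In the supremum norm, therefore,
$$\|\mathsf P^n\|\le2^{-\lfloor n/(2N)\rfloor}\le2(1-2\alpha)^n.$$

The map $\psi$ sends the disc $|z|\le1-\alpha$ onto the disc with diameter $[0,\,1-\alpha/(2-\alpha)]$. So $|\psi|\le1-\alpha/2$ there. By Cauchy's estimate, the coefficient of $z^n$ in $\psi^i$ has absolute value at most $(1-\alpha/2)^i(1-\alpha)^{-n}$. Summing over $n$,
$$\|\psi(\mathsf P)^i\|\le2\Big(1-\frac\alpha2\Big)^i\sum_{n\ge0}\Big(\frac{1-2\alpha}{1-\alpha}\Big)^n\le\frac2\alpha\Big(1-\frac\alpha2\Big)^i.$$
Finally, $\|u\|_\infty\le\|F\|_\infty$. ∎

### Proof of Theorem 1

In this proof, constant factors may depend on $K$, $B$ and $\epsilon$, but not on $H$ or the game. *Cost* counts rollouts and label computations at all depths.

Labels are computed by a median of means with failure probability $\gamma\le1/2$, and are clipped to $\mathcal X$. We first analyze an *ideal* algorithm in which every inaccurate label is replaced by the true feature vector. All marks and functions in Section 4.1 are defined with these ideal labels. No constant will depend on $\gamma$.

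We maintain three properties for all $k+l\le j$:

1. $\|U_{k,l}-V^\phi_{k,l}\|_\infty\le(k+l)\phi/(8K)$, which is at most $\phi/4$.
2. At each state, each coordinate of $X$ has drift at most $\mathbb E\|\Delta X\|^2/(4D)$ in absolute value.
3. $U_{k,l}(s)$ has an unbiased estimator with variance $O(1)$ and expected cost at most $T_j$.

They hold for $j=0$ with $T_0=1$. Assume they hold for $j$. By 1 and 2, $X$ is a near-martingale with values in $\mathcal X$. By 3, a label costs $O(L^2\log(1/\gamma))T_j$. Also,

$$\Pr(\text{marked}\mid s)\le\frac{(B+1)\,\mathbb E\|\Delta X\|^2}{\eta^2},\tag8$$

so the expected number of marks from any state is at most the constant $N=\lceil2(B+1)/\eta^2\rceil$.

*Step 1: sampling marks.* Run BISECT$(s,L)$. For each output $(y,y')$ and each $i\in\{0,\dots,B\}$, form a tuple at $y$ with $y'$ in position $i$ and fresh successors elsewhere. Run its tests, and keep the tuple if test $i$ is the first to fire.

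A test fires only on a jump. By Proposition 1, the sum of any bounded $F$ over the kept tuples has mean $\mathsf SF(s)$. The number of kept tuples has second moment at most an integer $Q=O(L^{O(1)})$.

Repeat this $Q$ times independently, and retain each kept tuple with probability $1/Q$. The resulting multiset $\mathcal M$ satisfies

$$\mathbb E\sum_{\omega\in\mathcal M}F(\omega)=\mathsf SF(s),\qquad\mathbb E|\mathcal M|^2\le N^2+N+1.\tag9$$

For the second bound, note that the count retained from one repetition has second moment at most $N/Q+Q/Q^2$. Generating $\mathcal M$ has expected cost $O(\Lambda)$, where
$$\Lambda=L^a\log(1/\gamma)\,T_j$$
and $a$ is absolute. The bound on $|\mathcal M|$ in (9) is independent of $H$. This is what keeps the nested computations below from raising the exponent.

*Step 2: unmarked tuples can be ignored.* Fix $k+l=j+1$, and consider an unmarked tuple at a Max state with $k\ge1$. Every $X(s^i)$ is within $3\eta=\phi\rho_j/4$ of $X(s)$. Hence $U_{k-1,l}(s^i)\le U_{k-1,l}(s^0)+\phi/2$. By property 1 and monotonicity,
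$$V^\phi_{k-1,l}(s^i)-\phi\le V^\phi_{k-1,l}(s^0)\le V^\phi_{k,l}(s^0).$$
So an override gains nothing in (1). Min states are symmetric.

At marked tuples, (1) and (2) differ only by replacing the earlier functions $V^\phi$ with the corresponding $U$. Maxima and minima are nonexpansive in the supremum norm, so backward induction gives

$$\|W-V^\phi_{k,l}\|_\infty\le j\phi/(8K).\tag{10}$$

The map $\Gamma(\omega,\cdot)$ preserves $[0,1]$. Thus $W\in[0,1]$ and $|g|\le1$.

*Step 3: estimating $g$.* Call a function *cheap* if it is bounded by a constant and, for each $\beta>0$, can be estimated at any argument with mean absolute error $\beta$ at expected cost $c(\beta)\Lambda$. Here $c(\beta)$ must not depend on $H$, $\gamma$ or the game.

The function $m$ and the earlier functions $U$ are cheap. So is any fixed Lipschitz function of finitely many cheap functions, evaluated on a tuple or its components.

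If $F$ is cheap, so is $\mathsf SF$. To see this, estimate $F$ to accuracy $\beta'$ on the elements of $n$ independent copies of $\mathcal M$, and average the $n$ sums. By (9), the mean absolute error is at most
$$N\beta'+(N+1)\|F\|_\infty/\sqrt n.$$
The expected cost is $n\,O(\Lambda)+nNc(\beta')\Lambda$.

Every fixed iterate of (4) is therefore cheap. By Proposition 2, the number of iterations needed for a given accuracy is constant. So $\mathsf PF$ is cheap whenever $F$ is, and every fixed iterate $W_n$ of (3) is cheap.

Stopping (2) at the first mark gives $W=m+\mathsf P[\Gamma(\cdot,W)-m]$. Since $\Gamma$ is 1-Lipschitz in its second argument,
$$|W_n-W|\le\mathsf P^n\mathbf 1=\Pr(\text{at least }n\text{ marks})\le N/n.$$
Hence $W$ is cheap, and so is $g$.

*Step 4: closing the induction.* Fix an estimator $\hat g\in[-1,1]$ of $g$ with mean absolute error $\phi/(8KN)$ and expected cost $O(\Lambda)$. Define $U_{k,l}$ by (5).

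- Telescoping (2) gives $W=m+\mathsf Sg$, so $\|U_{k,l}-W\|_\infty\le\phi/(8K)$. With (10), this proves property 1.
- The drift of $U_{k,l}$ is $-\mathbb E[\mathbf 1\{\text{marked}\}\bar g]$. By (8) and the definition of $\rho_{j+1}$, the new coordinate satisfies property 2. Adding coordinates only increases $\|\Delta X\|$, so the old coordinates still satisfy it.
- The payoff of one rollout plus $\sum_{\omega\in\mathcal M}\hat g(\omega)$ is an unbiased estimate of $U_{k,l}(s)$. By (9) it has constant variance. This proves property 3 with $T_{j+1}=O(\Lambda)$.

*Step 5: the real algorithm.* After $2K$ stages,
$$\|U_{K,K}-V_{K,K}\|_\infty\le\phi/4+K\phi\le5\epsilon/8.$$
Averaging a constant number of samples estimates $U_{K,K}(s)$ to within $\epsilon/4$ with probability $0.9$. The expected cost is at most
$$T=O\big((L^a\log(1/\gamma))^{2K}\big).$$

The real and ideal algorithms coincide until a label is replaced, and the expected number of replacements is at most $\gamma T$. Choose $\gamma=2^{-c'L}$, with the constant $c'$ large enough that $\gamma T\le0.1$ for all $L\ge1$. Stop the real algorithm if its cost exceeds $10T$. By Markov's inequality, the ideal run does so with probability at most $0.1$.

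The real algorithm thus succeeds with probability at least $0.7$. Taking the median of $O(\log(1/\delta))$ independent runs completes the proof. ∎

### Proof of Theorem 2

Write $V_k=V_{k,0}$. In an MDP this equals $V_{k,k}$, so Theorem 1 applies to it.

*Overrides imitate $\pi$.* At a decision state, let $r=\pi(\cdot\mid s)/\pi_0(\cdot\mid s)\in[0,B]$. Override to $s^i$ with probability $(r(s^i)-r(s^0))_+/B$. These probabilities sum to at most 1.

With $y'\sim\pi_0(\cdot\mid s)$, the probability of moving to $y$ is
$$\pi_0(y\mid s)\Big[1-\mathbb E\big(r(y')-r(y)\big)_++\mathbb E\big(r(y)-r(y')\big)_+\Big]=\pi_0(y\mid s)\,r(y).$$
So this rule executes $\pi$. Its probability of overriding is at most
$$\mathbb E(r-1)_++\mathbb E(1-r)_+=2\,\mathrm{TV}.$$

Let $Z_h$ count the overrides before time $h$. Then $2^{Z_h}\exp(-2\sum_{i<h}\mathrm{TV}_i)$ is a supermartingale, which gives $\Pr(Z_H>K)\le e^{2\kappa}2^{-K}$. If the budget holds only in expectation, Markov's inequality gives $2\kappa/K$ instead. Take $K=\lceil\log_2(2e^{2\kappa}/\epsilon)\rceil$ or $K=\lceil4\kappa/\epsilon\rceil$, respectively. Truncating the rule after $K$ overrides shows that $V_K(s_0)\ge J(\pi)-\epsilon/2$.

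*Attaining $V_K$.* With $k\ge1$ overrides left, draw $s^0,\dots,s^B$. Estimate $V_k(s^0)$ and each $V_{k-1}(s^i)$ to within $\beta=\epsilon/(16K)$, with failure probability $\epsilon/(4H(B+1))$ each. Override to the best estimated alternative if its estimate is at least that of $V_k(s^0)$ minus $2\beta$. With no overrides left, follow $\pi_0$.

If the estimates are accurate, a decision not to override attains the maximum in (1) exactly. An override falls short by at most $4\beta$, and there are at most $K$ overrides. The total loss is at most $\epsilon/4$. Inaccurate estimates add at most another $\epsilon/4$. ∎

### Proof of Theorem 3

Suppose a player begins every turn with a draw from $\pi_0$ and plays that draw whenever it is not a mistake. Let $Z$ count the turns on which the first draw is a mistake. Apply Assumption 1 at the start and after each such turn. Against any opponent,

$$\Pr(Z\ge n)\le(1-1/C)^n,\qquad\mathbb EZ\le C.\tag{11}$$

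Assumption 1 also implies that any single draw is a mistake with probability at most $1-1/C$.

(a) In the override game, let Max replace each mistaken default by a mistake-free alternative whenever she can. By (11), the probability that she ever plays a mistake is at most $e^{-K/C}+Ce^{-B/C}$. This is at most $\epsilon/2$ for
$$K=\lceil C\ln(4/\epsilon)\rceil,\qquad B=\lceil C\ln(4C/\epsilon)\rceil.$$
Until her first mistake, $V^*$ is a submartingale along the play, and that mistake forfeits at most 1. So $V_{K,K}\ge V^*-\epsilon/2$. The same argument for Min gives $V_{K,K}\le V^*+\epsilon/2$. Now apply Theorem 1 with accuracy $\epsilon/2$.

(b) At her state $s$, Max uses (a) with accuracy $\beta=\epsilon/(8C)$. She draws successors from $\pi_0$ and plays the first whose estimated value is at least that of $s$ minus $2\beta$.

With accurate estimates, every mistake-free draw is accepted, and every accepted move loses at most $4\beta$. By (11), the expected total loss is at most $4\beta C=\epsilon/2$.

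Allow at most $\lceil C\ln(4H/\epsilon)\rceil$ draws per turn. With accurate estimates, the probability of ever exhausting them is at most $\epsilon/4$. Choose the confidence so that all estimates in the game are accurate with probability $1-\epsilon/4$. These choices multiply the cost by $O(L^2)$. The argument for Min is symmetric.

(c) Use the same rule with $\beta=1/5$. An accepted move loses less than 1. Since $V^*\in\{0,1\}$, it loses nothing. ∎

### Proof of Theorem 4

*Construction.* We define a random game $\mathcal G_j(z)$ of *type* $z\in\{0,1\}$. The game $\mathcal G_0(z)$ is a terminal state with payoff $z$.

The game $\mathcal G_{j+1}(z)$ begins with a block of $t$ rounds. In each round Max plays a bit and then Min plays a bit. One hidden *critical round* is chosen uniformly, and each position at the start of that round receives an independent uniform bit $\sigma$.

The next type $z'$ is $\sigma$ XOR Max's bit in the critical round if $z=1$. It is $\sigma$ XOR Min's bit in that round if $z=0$. Each end position of the block starts an independent copy of $\mathcal G_j(z')$. States are move histories, so only the payoffs are unknown.

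We use $\mathcal G_K(z)$. The player who controls $z'$ can keep the type unchanged, so $V^*=z$. Each block contains at most one move that can be a mistake. Hence Assumption 1 holds with $C=2^K$.

In the override game, the winner needs at most one override per block. She fails only if all $B+1$ draws at a critical move are wrong. Thus
$$|V_{K,K}-z|\le K2^{-B-1}\le2^{-K-3}.$$

If Min is replaced by uniform chance, type 1 still has $V^*=1$ and $V_{K,K}\ge1-2^{-K-3}$. Type 0 persists through each block with probability $1/2$, whatever Max does, so $V_{K,K}\le V^*=1-2^{-K}$. In both models, an estimate of the stated accuracy determines $z$.

*Deferred evaluation.* A rollout reveals one payoff, so we may let the algorithm query any $q$ leaves adaptively. Assign to each block a *clerk*, who answers requests for the types of the block's end positions. A leaf query is a request to a bottom-level clerk.

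A clerk knows its critical round but initially not its own type. On the first request below a given position at the start of the critical round, it answers with a fresh uniform bit. It repeats this answer on later requests below that position with the same two critical-round moves. For either type, these answers have the correct distribution, because $\sigma$ is uniform.

A *collision* occurs when two requested paths first differ in the critical round. At its first collision, the clerk *asks* for its own type by making one request to its parent clerk. It then recovers the bits $\sigma$ implied by its earlier answers, and answers exactly from then on. The top clerk asks for $z$.

Introducing clerks level by level, from the bottom up, preserves the distribution of all answers to the algorithm.

*One clerk.* Let $n=\lfloor(\log_2t)/4\rfloor$. Fix $z$ and all randomness other than this clerk's. Whether the clerk receives any request is then determined. Suppose it does.

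Until it asks, the requests it receives are a function of its earlier answers. Over all answer strings, pairs among its first $n$ requests first differ in at most $n^22^n$ rounds. This set of rounds does not depend on the critical round. A collision within the first $n$ requests therefore has probability at most $n^22^n/t\le1/n$.

A later collision requires more than $n$ requests. By Markov's inequality, and since there is at least one request,
$$\Pr(\text{the clerk asks})\le\frac2n\,\mathbb E[\text{number of requests it receives}].$$
This also holds when there is no request, so it holds unconditionally.

*Composition.* The requests received at one level are exactly the asks made at the level below. Summing over clerks and iterating, the top clerk asks with probability at most $(2/n)^Kq$.

Until it asks, the simulation does not use $z$. The algorithm's transcripts under the two types are thus within total variation $(2/n)^Kq$. Success probability $2/3$ under both types requires this distance to be at least $1/3$. Hence $q\ge\frac13(n/2)^K$. ∎
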